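# Direct Proofs of Local and Global Convergence of the Semismooth SQP Method for Lifted Mathematical Programs with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Short self-contained proofs are given of the convergence theorems of Izmailov and Pogosyan for the lifted sequential quadratic programming (SQP) method. The local theorem assumes the MPVC-linear independence constraint qualification, the piecewise second-order sufficient condition, and a large enough lifting parameter. It is derived from a single quadratic program that is coercive on a cone. The global theorem assumes Lipschitzian derivatives of the original data, bounded and uniformly positive definite Hessian approximations in the original variables, and an eventually constant penalty parameter. It is derived from one estimate along the search segment. The accompanying Dennis–Moré criterion is also proved, after a necessary correction of sign.

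**Keywords:** mathematical program with vanishing constraints, lifted problem, sequential quadratic programming, superlinear convergence, global convergence.

## 1. MATHEMATICAL PROGRAM WITH VANISHING CONSTRAINTS

A *mathematical program with vanishing constraints* (MPVC), in the sense of [2], is a problem

$$f(x)\to\min,\quad h(x)=0,\quad g(x)\le0,\quad H_i(x)\ge0,\quad G_i(x)H_i(x)\le0,\quad i=1,\dots,s,\tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$, $g:\mathbb R^n\to\mathbb R^m$, and $G,H:\mathbb R^n\to\mathbb R^s$. Izmailov and Pogosyan [1] adapted Stein's lifting [3] to this problem and applied an SQP method to the result. A different SQP method, which keeps the vanishing constraints in the subproblems, is studied in [4].

The main results of [1] are its Theorem 1 on local convergence and Theorem 3 on global convergence. Their proofs reduce the assertions to general SQP convergence theorems, which carry most of the difficulty. Here both are proved directly under the original hypotheses, and the numbering of the theorems is retained. Beyond calculus and compactness, the proofs need only Farkas' lemma, that is, the existence of multipliers for linear constraints. Theorem 2 of [1], which neither main result uses, is proved with a corrected sign.

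For a feasible point $\bar x$, let $I_g=\{i\mid g_i(\bar x)=0\}$, $I_+=\{i\mid H_i(\bar x)>0\}$, and $I_0=\{i\mid H_i(\bar x)=0\}$. A second subscript records the sign of $G_i(\bar x)$, which gives the sets $I_{+0}$, $I_{+-}$, $I_{0+}$, $I_{00}$, $I_{0-}$. Put

$$\mathcal L(x,\mu)=f(x)+\langle\mu^h,h(x)\rangle+\langle\mu^g,g(x)\rangle-\langle\mu^H,H(x)\rangle+\langle\mu^G,G(x)\rangle .$$

The point $\bar x$ is *strongly stationary*, with *MPVC-multiplier* $\bar\mu$, if

$$\mathcal L'_x(\bar x,\bar\mu)=0,\tag{1.2}$$

$$\bar\mu^g_{I_g}\ge0,\quad \bar\mu^g_i=0\ (i\notin I_g),\quad \bar\mu^H_{I_{00}\cup I_{0-}}\ge0,\quad\bar\mu^H_{I_+}=0,\quad \bar\mu^G_{I_{+0}}\ge0,\quad\bar\mu^G_i=0\ (i\notin I_{+0}).\tag{1.3}$$

The *MPVC-linear independence constraint qualification* (MPVC-LICQ) requires the gradients at $\bar x$ of the components of $h$, $g_{I_g}$, $H_{I_0}$, and $G_{I_{+0}\cup I_{00}}$ to be linearly independent. The *piecewise second-order sufficient condition* is

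$$\langle\mathcal L''_{xx}(\bar x,\bar\mu)\xi,\xi\rangle>0\quad\forall\xi\in C_2\setminus\{0\},\tag{1.4}$$

where, with all derivatives taken at $\bar x$,

$$C_2=\{\xi\mid h'\xi=0,\ g'_{I_g}\xi\le0,\ H'_{I_{0+}}\xi=0,\ H'_{I_{00}\cup I_{0-}}\xi\ge0,\ G'_{I_{+0}}\xi\le0,\ (G_i'\xi)(H_i'\xi)\le0\ (i\in I_{00}),\ f'\xi\le0\}.$$

We use (1.4) only on the polyhedral subcone $\tilde C=\{\xi\in C_2\mid H'_{I_0}\xi=0\}$.

## 2. THE LIFTED MPVC

Write $y_+=\max\{0,y\}$ and $y_-=\min\{0,y\}$; these operations and powers act componentwise. For $z=(x,y)\in\mathbb R^n\times\mathbb R^s$ and a parameter $c>0$, set

$$f_c(z)=f(x)+\sum_{i=1}^s\big((y_i)_+^4-c(y_i)_+^2\big),\qquad F(z)=\big(h(x),\ g(x),\ y_-^2-H(x),\ G(x)-y_+^2\big).$$

Let $\mathcal E$ index the first and third blocks of $F$, and $\mathcal I$ the other two. The *lifted problem* is

$$f_c(z)\to\min,\qquad F(z)\in K=\{v\mid v_{\mathcal E}=0,\ v_{\mathcal I}\le0\}.\tag{2.1}$$

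Its Lagrangian is $L_c(z,\lambda)=f_c(z)+\langle\lambda,F(z)\rangle$, where $\lambda=(\lambda^h,\lambda^g,\lambda^H,\lambda^G)$. Primes on $L_c$ denote derivatives in $z$. Call $v$ and $\lambda$ *complementary* if $v\in K$, $\lambda_{\mathcal I}\ge0$, and $\lambda_iv_i=0$ for all $i$. The Karush–Kuhn–Tucker (KKT) system of (2.1), in the unknown $u=(z,\lambda)$, is

$$L_c'(z,\lambda)=0,\qquad F(z)\text{ and }\lambda\text{ are complementary}.\tag{2.2}$$

The local results use the following setting.

**(A)** The point $\bar x$ is strongly stationary with MPVC-multiplier $\bar\mu$. The data of (1.1) are twice differentiable near $\bar x$, and their second derivatives are continuous at $\bar x$. Moreover, $\bar z=(\bar x,\bar y)$ and $\bar u=(\bar z,\bar\mu)$, where

$$c>2G_i(\bar x)\ \ (i\in I_{0+}),\qquad \bar y_i=-\sqrt{H_i(\bar x)}\ \ (i\in I_+),\qquad \bar y_i=\sqrt{c/2}\ \ (i\in I_0).\tag{2.3}$$

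No component of $\bar y$ vanishes, so $f_c$ and $F$ are as smooth near $\bar z$ as the original data. Define

$$J=\{i\mid F_i(\bar z)=0\},\qquad Z=\{i\in J\cap\mathcal I\mid\bar\mu_i=0\},\qquad T=\{v\in\mathbb R^J\mid v_{J\setminus Z}=0,\ v_Z\le0\},$$

and put $\bar A=F_J'(\bar z)$ and $W=L_c''(\bar u)$.

**Lemma 1.** *Under* (A), *the point $\bar u$ solves* (2.2), *and the following assertions hold.*

(1) *$\bar A(\xi,\eta)\in T$ if and only if $\xi\in\tilde C$ and $2\bar y_i\eta_i=H_i'(\bar x)\xi$ for $i\in I_+$.*

(2) *MPVC-LICQ implies that $\bar A$ has full row rank.*

(3) *Condition* (1.4) *implies that $\langle Wd,d\rangle>0$ whenever $\bar Ad\in T$ and $d\ne0$.*

**Proof.** Near $\bar z$, the last two blocks of constraints are

$$y_i^2-H_i(x)=0,\quad G_i(x)\le0\quad(i\in I_+);\qquad -H_i(x)=0,\quad G_i(x)-y_i^2\le0\quad(i\in I_0).$$

The last inequality is inactive by (2.3). Thus $\bar z$ is feasible, its active inequalities are $g_{I_g}$ and $G_{I_{+0}}$, and (1.3) gives complementarity. The $x$-part of $L_c'(\bar u)$ vanishes by (1.2). The $y$-part consists of $2\bar\mu_i^H\bar y_i=0$ for $i\in I_+$ and $2\bar y_i(2\bar y_i^2-c-\bar\mu^G_i)=0$ for $i\in I_0$.

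If $h'\xi=0$, $H'_{I_0}\xi=0$, $g'_{I_g}\xi\le0$, and $G'_{I_{+0}}\xi\le0$, then (1.2) expresses $-f'\xi$ as a sum of the nonpositive terms $\bar\mu^g_ig_i'\xi$ and $\bar\mu^G_iG_i'\xi$. Hence $f'\xi\le0$ exactly when all these terms vanish. This gives (1).

If $\bar A^{\mathrm T}\nu=0$, the $y$-components give $\nu^H_{I_+}=0$, and then MPVC-LICQ gives $\nu=0$. This is (2).

Finally, for $d=(\xi,\eta)$,

$$\langle Wd,d\rangle=\langle\mathcal L''_{xx}(\bar x,\bar\mu)\xi,\xi\rangle+4c\|\eta_{I_0}\|^2 .$$

If $\bar Ad\in T$, then by (1) and (1.4) this is positive unless $\xi=0$ and $\eta_{I_0}=0$. In that case (1) also gives $\eta_{I_+}=0$. This proves (3). ∎

## 3. SEMISMOOTH SQP METHOD FOR THE LIFTED MPVC

At $u^k=(z^k,\lambda^k)$, the method finds a stationary point $p^k$ and a multiplier $\lambda^{k+1}$ of the problem

$$\langle f_c'(z^k),p\rangle+\tfrac12\langle\mathcal H_kp,p\rangle\to\min,\qquad F(z^k)+F'(z^k)p\in K.\tag{3.1}$$

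In other words, with $v^k=F(z^k)+F'(z^k)p^k$,

$$L_c'(z^k,\lambda^{k+1})+\mathcal H_kp^k=0,\qquad v^k\text{ and }\lambda^{k+1}\text{ are complementary}.\tag{3.2}$$

In this section, $z^{k+1}=z^k+p^k$. The semismooth method takes

$$\mathcal H_k=\begin{pmatrix}\mathcal L''_{xx}(x^k,\lambda^k)&0\\0&2\operatorname{diag}a_c(u^k)\end{pmatrix},\qquad (a_c(u))_i=\begin{cases}\lambda_i^H,&y_i<0,\\6y_i^2-c-\lambda_i^G,&y_i>0,\end{cases}\tag{3.3}$$

with either expression allowed when $y_i=0$. Near $\bar u$, this matrix is simply $L_c''(u^k)$.

Under (A), there is a neighborhood $U$ of $\bar u$ such that $u^k,u^{k+1}\in U$ implies $v_i^k<0$ for $i\notin J$ and $\lambda^{k+1}_i>0$ for $i\in(J\cap\mathcal I)\setminus Z$. For such points, the complementarity in (3.2) is equivalent to

$$\lambda_i^{k+1}=0\ (i\notin J),\qquad v^k_J\in T,\qquad\nu^k_Z\ge0,\qquad\langle\nu^k,v_J^k\rangle=0,\tag{3.4}$$

where $\nu^k=(\lambda^{k+1}-\bar\mu)_J$. This is the elementary case of Robinson's reduction to the critical cone (see [5, Lemma 2E.4]).

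In [1], the next theorem is deduced from Bonnans' theorem [6], whose proof combines two stability properties of the KKT system, semistability and hemistability. Extensions of that theorem appear in [7, 8]. The recent elementary treatment [9] assumes the strong second-order condition and quotes a sensitivity theorem; for the ordinary condition it refers back to [6]. The proof below needs no stability theory, because one coercivity inequality gives both the existence of the step and its error.

**Theorem 1.** *Assume* (A), *MPVC-LICQ, and* (1.4), *and let $\mathcal H_k$ be given by* (3.3). *There is $\delta>0$ such that every $u^0$ close enough to $\bar u$ starts a sequence satisfying* (3.2) *and $\|u^{k+1}-u^k\|<\delta$ for all $k$. Every such sequence converges to $\bar u$ superlinearly. The rate is quadratic if the second derivatives of the data differ from their values at $\bar x$ by $O(\|x-\bar x\|)$.*

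**Proof.** For a current point $u=(z,\lambda)$ near $\bar u$, put

$$\mathcal H=L_c''(u),\quad A=F_J'(z),\quad r=\mathcal H(z-\bar z)-L_c'(z,\bar\mu),\quad b=A(z-\bar z)-F_J(z).$$

Since $L_c'(\bar u)=0$ and $F_J(\bar z)=0$, the mean value theorem gives

$$\|r\|+\|b\|=o(\|u-\bar u\|),\tag{3.5}$$

and the right-hand side is $O(\|u-\bar u\|^2)$ under the last hypothesis of the theorem.

Write the next point as $u^+=(\bar z+w,\ \bar\mu+\nu)$, where $\nu\in\mathbb R^J$ is extended by zeros. By (3.4), for $u,u^+\in U$, system (3.2) is equivalent to

$$\mathcal Hw+A^{\mathrm T}\nu=r,\qquad Aw-b\in T,\qquad\nu_Z\ge0,\qquad\langle\nu,Aw-b\rangle=0.\tag{3.6}$$

We claim that, for all $u$ near $\bar u$, system (3.6) is solvable and all its solutions satisfy

$$\|w\|+\|\nu\|\le\kappa(\|r\|+\|b\|)\tag{3.7}$$

with a constant $\kappa$.

By Lemma 1(2), the right inverse $R=A^{\mathrm T}(AA^{\mathrm T})^{-1}$ exists and is bounded near $\bar u$. There is also $\gamma>0$ such that, for $u$ near $\bar u$,

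$$\langle\mathcal Hd,d\rangle\ge\gamma\|d\|^2\quad\text{whenever }Ad\in T.$$

Otherwise, a limit of unit vectors $d$ as $u\to\bar u$ would contradict Lemma 1(3). The substitution $w=Rb+d$ turns (3.6) into the KKT system of the problem

$$\tfrac12\langle\mathcal Hd,d\rangle-\langle r-\mathcal HRb,d\rangle\to\min,\qquad Ad\in T.$$

The feasible set is a closed cone on which the objective is coercive, so a minimizer exists. It has a multiplier because the constraints are linear.

For any solution of (3.6), we have $\langle\nu,Ad\rangle=0$. Multiplying the first equation by $d$ and by $R^{\mathrm T}$ therefore gives, respectively,

$$\gamma\|d\|^2\le\langle r-\mathcal HRb,d\rangle,\qquad\nu=R^{\mathrm T}(r-\mathcal Hw).$$

These relations yield (3.7).

Choose $\delta$ so that $U$ contains the $2\delta$-ball about $\bar u$ and, for $\|u-\bar u\|\le\delta$, the claim holds with the right-hand side of (3.7) at most $\|u-\bar u\|/2$. If $\|u^k-\bar u\|<\delta/2$, a solution of (3.6) supplies a step shorter than $\delta$. Conversely, every step shorter than $\delta$ stays in $U$, so it obeys (3.7) and at least halves the distance to $\bar u$. Induction gives existence and convergence, and (3.5), (3.7) give the rates. ∎

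**Remark 1.** It is noted in [1] that MPVC-LICQ can be weakened to uniqueness of the multiplier at $\bar x$ for minimizing $f$ subject to $h=0$, $g\le0$, $H_{I_0}=0$, $G_{I_{+0}}\le0$. Only the proof of the claim changes.

Suppose that $\bar A^{\mathrm T}\nu=0$ and $\nu_Z\ge0$. Then $\nu^H_{I_+}=0$, and $\bar\mu+t\nu$ gives a multiplier of that problem for small $t>0$. Hence $\nu=0$. By compactness and Lemma 1(3), there is $\gamma>0$ such that, for $u$ near $\bar u$,

$$\gamma\|\nu\|\le\|A^{\mathrm T}\nu\|\quad(\nu_Z\ge0),\qquad\gamma\|w\|^2\le\max\{\langle\mathcal Hw,w\rangle,\operatorname{dist}(Aw,T)^2\}\quad\text{for all }w.$$

By the first inequality and Farkas' lemma, the set $\{w\mid Aw-b\in T\}$ is nonempty. On this set $\operatorname{dist}(Aw,T)\le\|b\|$, so the second inequality makes $\frac12\langle\mathcal Hw,w\rangle-\langle r,w\rangle$ coercive there. Thus (3.6) is solvable. Every solution satisfies

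$$\gamma\|\nu\|\le\|r\|+\|\mathcal H\|\|w\|,\qquad\langle\mathcal Hw,w\rangle=\langle r,w\rangle-\langle\nu,b\rangle.$$

With $\tau=\|r\|+\|b\|$, we get $\|w\|^2=O(\tau\|w\|+\tau^2)$, and (3.7) follows.

The quasi-Newton version of the method replaces (3.3) by

$$\mathcal H_k=\begin{pmatrix}Q_k&0\\0&2\operatorname{diag}a^k\end{pmatrix},\qquad a_i^k=\min\big\{\max\{(a_c(u^k))_i,\ \rho(\sigma_c(u^k))\},\ M\big\}.\tag{3.8}$$

Here $Q_k$ is a symmetric matrix (denoted $H_k$ in [1]), $M>2c$, and $\sigma_c$ is a continuous residual of (2.2). The function $\rho:\mathbb R_+\to\mathbb R_+$ satisfies $\rho(t)\to0=\rho(0)$ as $t\to0+$, and $\inf_{t\ge\tau}\rho(t)>0$ for every $\tau>0$.

For smooth problems, the next criterion is due to Fernández, Izmailov, and Solodov [10]; see also [8]. Our proof uses the normalization argument familiar from [6]. The symbol $\pi_{\tilde C}$ denotes projection onto $\tilde C$.

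**Theorem 2.** *Assume* (A). *Let $u^k\to\bar u$, and let* (3.2), (3.8) *hold for large $k$. Put $D_k=(\mathcal L''_{xx}(x^k,\lambda^k)-Q_k)(x^{k+1}-x^k)$. If $z^k\to\bar z$ superlinearly, then*

$$\|\pi_{\tilde C}(D_k)\|=o(\|p^k\|).\tag{3.9}$$

*Conversely,* (1.4) *and* (3.9) *imply that $z^k\to\bar z$ superlinearly.*

**Proof.** The components of $a_c(u^k)$ tend to $0$ on $I_+$ and to $2c$ on $I_0$. Since $M>2c$, those of $a^k$ have the same limits. Hence $\mathcal H_kp^k=Wp^k-(D_k,0)+o(\|p^k\|)$. With $e^k=z^k-\bar z$ and $\omega_k=\|e^k\|+\|e^{k+1}\|$, expansion of (3.2) gives

$$We^{k+1}+\bar A^{\mathrm T}\nu^k=(D_k,0)+o(\omega_k),\qquad v_J^k=\bar Ae^{k+1}+o(\omega_k).\tag{3.10}$$

If the rate is superlinear, then $(D_k,0)=\bar A^{\mathrm T}\nu^k+o(\|p^k\|)$. By Lemma 1(1), the vector $\xi=\pi_{\tilde C}(D_k)$ extends to $d=(\xi,\eta)$ with $\bar Ad\in T$ and $\|d\|=O(\|\xi\|)$. Since $\langle\nu^k,\bar Ad\rangle\le0$, we obtain $\|\xi\|^2=\langle D_k,\xi\rangle\le o(\|p^k\|)\|\xi\|$. This is (3.9).

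Now assume (1.4) and (3.9), and suppose that the rate is not superlinear. Along some subsequence, $e^{k+1}\ne0$, $\omega_k=O(\|e^{k+1}\|)$, $e^{k+1}/\|e^{k+1}\|\to d=(\xi,\eta)$, and the set $S=\{i\in J\mid v^k_i=0\}$ is constant. By (3.4) and (3.10), $\bar Ad\in T$, $(\bar Ad)_S=0$, and $\nu^k$ vanishes outside $S$. Thus $\xi\in\tilde C$ and $\langle\nu^k,\bar Ad\rangle=0$. Multiplying the first relation in (3.10) by $d$ gives

$$\langle We^{k+1},d\rangle=\langle D_k,\xi\rangle+o(\omega_k)\le\|\pi_{\tilde C}(D_k)\|+o(\omega_k)=o(\|e^{k+1}\|).$$

So $\langle Wd,d\rangle\le0$, contrary to Lemma 1(3). ∎

Condition (3.13) of [1] has $-D_k$ in place of $D_k$. The sign is immaterial when $\tilde C$ is a subspace, but in general the printed version is false.

**Example 1.** Take $n=m=s=1$, $l=0$, $f(x)=x^2/2$, $g(x)=-x$, $H\equiv1$, and $G\equiv-1$. At $\bar x=0$, we have $\bar\mu=0$ and $\tilde C=\mathbb R_+$, and (1.4) holds. For $Q_k=2$, the method generates $x^k=2^{-k}$, $y^k=-1$, $\lambda^k=0$. The rate is only linear, although $\pi_{\tilde C}(-D_k)=0$ for all $k$.

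## 4. GLOBALIZATION OF CONVERGENCE

Let $\psi(z)$ be the $l_1$-distance from $F(z)$ to $K$, and let $\varphi_{c,\beta}=f_c+\beta\psi$. With $\Psi=(L_c'(z,\lambda),F_{\mathcal E}(z))$, the four residuals $\sigma_c$ admitted in [1] are

$$\big\|\big(\Psi,(F_{\mathcal I})_+,\langle\lambda_{\mathcal I},F_{\mathcal I}\rangle\big)\big\|,\qquad\big\|\big(\Psi,(F_{\mathcal I})_+,(\lambda_iF_i)_{i\in\mathcal I}\big)\big\|,\qquad\big\|\big(\Psi,\omega(\lambda_{\mathcal I},-F_{\mathcal I})\big)\big\|,$$

where $\omega(a,b)$ is either $\min\{a,b\}$ or $a+b-\sqrt{a^2+b^2}$.

The first two do not test the sign of $\lambda_{\mathcal I}$. As in [1, Section 3], they are residuals of (2.2) on the set $\lambda_{\mathcal I}\ge0$. Every $\lambda^k$ with $k\ge1$ lies in this set, so the restriction matters only for interpreting a stop at $k=0$.

When $\lambda_{\mathcal I}\ge0$, *each residual tends to zero if $L_c'$, $\psi$, and all products $\lambda_iF_i$ do*. For the first two this is immediate. For the others, use the elementary inequalities (cf. [11])

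$$\big|a+b-\sqrt{a^2+b^2}\big|\le2|\min\{a,b\}|\le2\big(|b_-|+\sqrt{|ab|}\big),\qquad a\ge0.$$

**Algorithm 1** (see [1]). Fix $c>0$, $M>2c$, $\bar\beta>0$, $\varepsilon,\theta\in(0,1)$, the functions $\rho$ and $\sigma_c$, and a point $u^0$. For $k=0,1,\dots$, perform the following steps.

*SQP step.* Stop if $\sigma_c(u^k)=0$. Otherwise, choose a symmetric positive definite $Q_k$, form (3.8), and find $p^k,\lambda^{k+1}$ satisfying (3.2).

*Linesearch step.* Choose $\beta_k\ge\|\lambda^{k+1}\|_\infty+\bar\beta$ and put $\Delta_k=\langle f_c'(z^k),p^k\rangle-\beta_k\psi(z^k)$. Set $z^{k+1}=z^k+\alpha_kp^k$, where $\alpha_k$ is the first of the numbers $\alpha=1,\theta,\theta^2,\dots$ for which

$$\varphi_{c,\beta_k}(z^k+\alpha p^k)\le\varphi_{c,\beta_k}(z^k)+\varepsilon\alpha\Delta_k.\tag{4.1}$$

This type of linesearch goes back to Han [12]. The descent inequality and the use of the last rejected step below are standard (see [13, Section 5.4]). The proof in [1] applies the general convergence theorem of [13], compares the residuals through two lemmas and a proposition, and passes to the next iterate by Lipschitz continuity. We instead estimate the residual on the whole search segment at once. We also account for the fact that $f_c'$ and the residuals are not globally Lipschitzian; this is the role of (4.4) and (4.5).

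**Theorem 3.** *Let $f,h,g,H,G$ have Lipschitzian derivatives on $\mathbb R^n$, and let $\sigma_c$ be any of the four residuals above. Let $\{Q_k\}$ be bounded, with $\langle Q_k\xi,\xi\rangle\ge\gamma\|\xi\|^2$ for some $\gamma>0$ and all $k,\xi$.*

*From any initial point, Algorithm 1 either stops at a zero of $\sigma_c$ (a solution of* (2.2), *under the sign convention above), or meets an infeasible subproblem, or generates an infinite sequence. In the last case, suppose that $\beta_k=\beta$ for all large $k$. Then either $\varphi_{c,\beta}(z^k)\to-\infty$ or both of the following assertions hold.*

(1) *There is a subsequence along which $\sigma_c(u^k)\to0$. Every limit point of such a subsequence solves* (2.2).

(2) *Along every subsequence on which $\liminf\sigma_c(u^k)>0$,*

$$p^k\to0,\qquad\sigma_c(z^k,\lambda^{k+1})\to0,\qquad\sigma_c(u^{k+1})\to0.\tag{4.2}$$

*In particular, if $z^k\to\bar z$ along some of these indices, then $z^{k+1}\to\bar z$ along the same indices. Every limit point of the shifted subsequence $\{u^{k+1}\}$ solves* (2.2).

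**Proof.** If $\sigma_c(u^k)>0$, then $\mathcal H_k$ is positive definite, so a feasible subproblem has a solution and a multiplier. We omit the index $k$ and write $\lambda^+=\lambda^{k+1}$ and $\varphi=\varphi_{c,\beta}$. The constants $\kappa$ and those in $O(\cdot)$ depend on the iteration only through $\beta=\beta_k$.

Multiply the equation in (3.2) by $p$ and use $\langle\lambda^+,v\rangle=0$. This gives $-\Delta=\langle\mathcal Hp,p\rangle+\beta\psi(z)-\langle\lambda^+,F(z)\rangle$. Since $\sum_i(\lambda_i^+F_i(z))_+\le(\beta-\bar\beta)\psi(z)$, it follows that

$$-\Delta\ge\langle\mathcal Hp,p\rangle+\bar\beta\psi(z)+\sum_i\big(-\lambda_i^+F_i(z)\big)_+ .\tag{4.3}$$

If $y_i\ge1$, the $y_i$-component of the same equation is $2y_i^3-(c+(\lambda^+)^G_i)y_i+a_i\eta_i=0$, where $p=(\xi,\eta)$. Hence $2y_i^2\le c+\beta+M\|p\|$, and therefore

$$\|y_+\|^2\le\kappa(1+\|p\|).\tag{4.4}$$

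The derivative $F'$ is globally Lipschitzian, so for $t\in[0,1]$,

$$F(z+tp)=(1-t)F(z)+tv+O(t^2\|p\|^2).$$

Since the distance to $K$ is convex and Lipschitzian, $v\in K$, and $\lambda^+_iv_i=0$, we obtain

$$\psi(z+tp)\le(1-t)\psi(z)+\kappa t^2\|p\|^2,\qquad\lambda_i^+F_i(z+tp)=(1-t)\lambda_i^+F_i(z)+O(t^2\|p\|^2).\tag{4.5}$$

By (4.4), the cubic map $f_c'$ has Lipschitz constant at most $\kappa(1+\|p\|+t^2\|p\|^2)$ on the segment $[z,z+tp]$. Consequently,

$$\varphi(z+tp)\le\varphi(z)+t\Delta+\kappa\big(1+\|p\|+t^2\|p\|^2\big)t^2\|p\|^2 .\tag{4.6}$$

If $p\ne0$, then $\Delta<0$ by (4.3), and (4.6) shows that the linesearch terminates. If $p=0$, then $F(z)=v\in K$, so $\Delta=0$ and the unit step is accepted. This proves the first alternative of the theorem.

Now let the sequence be infinite, let $\beta_k=\beta$ for large $k$, and suppose that $\varphi(z^k)\not\to-\infty$. These values are eventually nonincreasing, so they converge, and (4.1) gives $\alpha_k\Delta_k\to0$.

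Take a subsequence on which $\liminf\sigma_c(u^k)>0$. By (3.8), along it $\langle\mathcal Hp,p\rangle\ge\gamma_0\|p\|^2$ for some $\gamma_0>0$. Thus (4.3) gives $\alpha\|p\|^2\to0$, and hence $\alpha\|p\|\to0$. If $\alpha<1$, the step $t=\alpha/\theta$ was rejected, so (4.3) and (4.6) imply

$$(1-\varepsilon)\gamma_0<\kappa\big(t+t\|p\|+t^3\|p\|^2\big)=\kappa t+o(1).$$

Therefore $\alpha$ is bounded away from zero along the subsequence, and $\Delta\to0$.

By (4.3) and the bound on the positive parts preceding it, $p$, $\psi(z)$, and all products $\lambda_i^+F_i(z)$ tend to zero. By (4.5), the same holds with $z+tp$ in place of $z$, uniformly in $t\in[0,1]$. Moreover, $\mathcal H$, $\lambda^+$, and the Lipschitz constant of $f_c'$ on the segment are bounded, so

$$L_c'(z+tp,\lambda^+)=-\mathcal Hp+O(\|p\|)\to0 .$$

Hence $\sigma_c(z+tp,\lambda^+)\to0$ uniformly in $t\in[0,1]$. The choices $t=0$ and $t=\alpha$ give (4.2).

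If $\liminf\sigma_c(u^k)$ were positive for the whole sequence, then (4.2) would give $\sigma_c(u^{k+1})\to0$, a contradiction. This yields the subsequence in (1). The assertions about limit points follow from the continuity of $\sigma_c$, the inequality $\lambda^k_{\mathcal I}\ge0$ for $k\ge1$, and $\|z^{k+1}-z^k\|\le\|p^k\|$. ∎
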